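# Exact Iterated Logarithm Constants for Bounded Triangular Arrays and Nonparametric Density Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** For a triangular array with independent columns and suitably bounded entries, we show that the constant in the law of the iterated logarithm is determined by the covariances of the row sums, and we give a formula for it. No relation between the rows is assumed, and the order of the bound cannot be relaxed. Under this bound we obtain a necessary and sufficient condition for the law stated by Hall in 1981, whose own hypotheses turn out to be insufficient. Under assumptions like his on the kernel and the distribution, we deduce exact laws for kernel, trigonometric series and Legendre series estimators. These hold for every choice of inverse bandwidth or number of terms $m(n)\to\infty$ with $m(n)\log\log n/n\to0$.

## 1. Introduction and Summary

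A linear estimator of a density at a point is an average

$$\hat f_n(x)=n^{-1}\sum_{i=1}^n K_n(X_i),$$

in which $X_1,X_2,\ldots$ are independent and identically distributed and the function $K_n$ changes with $n$. Put $\sigma_n^2=\operatorname{var}K_n(X_1)>0$. Theorem 1 of Hall [9] asserts that

$$\limsup_{n\to\infty}\ \pm(2n\sigma_n^2\log\log n)^{-1/2}\sum_{i=1}^n[K_n(X_i)-EK_n(X_i)]=1 \tag{1}$$

almost surely (a.s.), provided that the observations are real,

$$(\log n)^4\Big[\int|dK_n|\Big]^2\Big/\big(n\sigma_n^2\log\log n\big)\to0, \tag{2}$$

and

$$\operatorname{cov}[K_m(X_1),K_n(X_1)]/\sigma_n^2\to1\quad\text{whenever } m,n\to\infty,\ m/n\to1. \tag{3}$$

For Rosenblatt-Parzen estimators with regular bandwidths $h$, the law was later obtained under the condition $nh/\log\log n\to\infty$ from the theory of local empirical processes; see Deheuvels and Mason [6] and Einmahl and Mason [8]. The closest general result is that of Arcones [1], who characterized the compact law for a class of triangular arrays of empirical processes. His conditions include the convergence in probability of the array itself. Lai and Wei [12] and Stadtmüller [16] gave sufficient conditions for weighted sums. Several of these papers allow unbounded summands, which we do not consider.

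In Section 2 we evaluate the upper limit in (1) without (3), without bounded variation, and on an arbitrary sample space. With $b_n=\sup|K_n-EK_n(X_1)|/\sigma_n$, it is enough that

$$(\log n)^2b_n^2/(n\log\log n)\to0. \tag{4}$$

Since $b_n\le\int|dK_n|/\sigma_n$, this weakens (2) in both the norm and the power of the logarithm. Hall anticipated the power 2, conditionally on an improvement of the Komlós-Major-Tusnády approximation. The upper limit is expressed through the expected maxima of a Gaussian sequence, and this gives a condition on the covariances which, under (4), is necessary and sufficient for (1). If the row sums have polynomial covering numbers in $L^2$, then (4) may be relaxed to Kolmogorov's condition $b_n^2\log\log n/n\to0$. No bracketing or uniform entropy is needed.

In Section 3 we show that these boundedness conditions are sharp. We also construct kernels satisfying (2) and (3) for which the upper limit in (1) is infinite, so that Theorem 1 of [9] is false as stated. Its applications to density estimation are nevertheless correct. Sections 4 to 6 prove them for a wider range of smoothing parameters, which need not vary regularly with $n$.

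We study only $\hat f_n-E\hat f_n$, the bias being a separate analytic question. We write $\ell_n=\log\log n$ and $a_n=(2\ell_n)^{1/2}$ for $n\ge16$. The letter $C$ stands for positive constants, which are absolute in Lemmas 1 and 2.

## 2. The Upper Limit for a Bounded Triangular Array

Let $X_1,X_2,\ldots$ be independent random elements, not necessarily identically distributed. For each $n$ let $Z_n=\sum_i\xi_{ni}$ be a finite sum in which $\xi_{ni}$ is a measurable function of $X_i$, and suppose that

$$E\xi_{ni}=0,\qquad |\xi_{ni}|\le\beta_n,\qquad EZ_n^2=1.$$

Let $\{G_n\}$ be a centred Gaussian sequence with the same covariances as $\{Z_n\}$. For finite sets $T$ of indices put $w(T)=E\max_{t\in T}G_t$, and define

$$w_n=w(\{1,\ldots,n\}),\qquad \Lambda=\limsup_{n\to\infty}w_n/a_n\in[0,\infty].$$

We measure distances between indices by $d(m,n)=[E(Z_m-Z_n)^2]^{1/2}$. Let $v_n$ be the least $v\ge1$ such that, for every $0<\varepsilon\le1$, the set $\{1,\ldots,n\}$ can be covered by at most $(\varepsilon^{-1}\log n)^v$ sets of diameter at most $\varepsilon$. Covering by single points shows that always

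$$1\le v_n\le(\log n)/\ell_n.$$

Both $\Lambda$ and $v_n$ depend only on the covariances.

**Theorem 1.** *If*

$$v_n^2\beta_n^2\log\log n\to0, \tag{5}$$

*then*

$$\limsup_{n\to\infty}\ \pm Z_n/a_n=\Lambda\quad\text{a.s.} \tag{6}$$

*In particular, (6) holds for every array with $(\log n)^2\beta_n^2/\log\log n\to0$.*

We call the array a *kernel array* if the $X_i$ are identically distributed and

$$Z_n=(n\sigma_n^2)^{-1/2}\sum_{i=1}^n[K_n(X_i)-EK_n(X_i)].$$

In that case we take $\beta_n=b_nn^{-1/2}$. If $\rho_{mn}$ is the correlation of $K_m(X_1)$ and $K_n(X_1)$, then

$$EZ_mZ_n=(m/n)^{1/2}\rho_{mn},\qquad m\le n. \tag{7}$$

**Corollary.** *Let a kernel array satisfy (4), or more generally $v_n^2b_n^2\ell_n/n\to0$. Then (1) holds if and only if $w_n\sim(2\log\log n)^{1/2}$.*

The next result allows $\Lambda$ to be computed. Let $\tau_1,\tau_2,\ldots$ be real numbers; in the applications $\tau_n$ is essentially the logarithm of the smoothing parameter. Let $Q_n$ be the number of distinct pairs $(\lfloor\log j\rfloor,\lfloor\tau_j\rfloor)$ with $j\le n$, and put

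$$\kappa=\limsup_{n\to\infty}(\log Q_n/\ell_n)^{1/2}\ge1. \tag{8}$$

A similar count of occupied blocks governs the classical law along subsequences; see Weber [18].

**Theorem 2.** *For a kernel array, suppose that $\kappa<\infty$ and*

$$1-\rho_{mn}\le\omega(|\tau_m-\tau_n|)\quad\text{whenever }|\tau_m-\tau_n|\le1, \tag{9}$$

*where $\omega$ is nondecreasing. Assume one of the following, the estimates of $\omega$ being as $t\downarrow0$:*

(i) *$\omega(t)=O(t^\alpha)$ for some $\alpha>0$, and $b_n^2\ell_n/n\to0$;*

(ii) *$\omega(t)=o\big(1/[\log(1/t)\log\log(1/t)]\big)$, and (4) holds.*

*Then (6) holds with $1\le\Lambda\le\kappa$. Moreover $\Lambda=\kappa$ if*

$$\rho_{mn}\to0\quad\text{as } m,\ n,\ |\tau_m-\tau_n|\to\infty. \tag{10}$$

For $\tau_n=\log n$ we have $\kappa=1$. Thus (ii) gives a rate in (3) which repairs Hall's theorem. We shall see that this rate is best possible.

We use the following standard facts about Gaussian maxima [2, Chapters 2, 5 and 13].

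* The expected maximum of $p$ centred normal variables with variances at most $s^2$ is at most $s(2\log p)^{1/2}$.
* Gaussian concentration gives $E\exp\{\lambda[\max_TG_t-w(T)]\}\le e^{\lambda^2/2}$, and hence
$$w(T_1\cup\cdots\cup T_r)\le\max_j w(T_j)+(2\log r)^{1/2}. \tag{11}$$
* By Sudakov's inequality, if $T$ contains $p$ points at mutual distances exceeding $\varepsilon$, then $\varepsilon(\log p)^{1/2}\le Cw(T)$.
* By the Sudakov-Fernique inequality, increasing the variances of all increments of a centred Gaussian vector cannot decrease its expected maximum. So if $T$ has $p$ points and distinct variables $G_t$, $t\in T$, have correlations at most $\delta<1$, then
$$w(T)\ge(1+o(1))[2(1-\delta)\log p]^{1/2},\qquad p\to\infty. \tag{12}$$

We also need Talagrand's concentration inequality, in the form given by Klein and Rio [11, Theorems 1.1 and 1.2]. Put $\mu(T)=E\max_TZ_t\ge0$, and let $\beta\ge\max_T\beta_t$. Then for $y>0$,

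$$P\big(|\max_TZ_t-\mu(T)|\ge y\big)\le2\exp\{-y^2/[2+4\beta\mu(T)+3\beta y]\}. \tag{13}$$

*Proof of Theorem 1.* We first compare $\mu(T)$ with $w(T)$. An upper bound with a constant factor before the Gaussian term follows from the majorizing measure theorem (see [5, Lemma C.2]), but we need a two-sided estimate with the factor 1.

Lindeberg's method was applied to a smoothed maximum by Chatterjee [3]; see also Sharma [15]. The stability of the resulting weights under small shifts was exploited by Chernozhukov, Chetverikov and Kato [4], and randomized replacement by Deng and Zhang [7]. We combine these ideas with a separate smoothing at each scale, using a recursion familiar from Ruelle's cascades [14]. We do not claim that the error term below is optimal.

**Lemma 1.** *Let $T$ have at most $p$ points, where $p\ge2$. Let $\beta\ge\max_T\beta_t$ and $u=\beta\log p$. Then*

$$|\mu(T)-w(T)|\le C\,[u+u^{1/3}w(T)^{2/3}]. \tag{14}$$

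*Proof.* Write $w=w(T)$. We may suppose that $w>0$, since otherwise the $Z_t$ coincide. Let $J\ge1$ be the least integer with $2^{2^J}\ge p$, so that $2^J\le C\log p$.

By Sudakov's inequality, $T$ has diameter at most $Cw$, and for each $j$ it can be partitioned into at most $2^{2^j}$ sets of diameter at most $Cw2^{-j/2}$. Taking common refinements, we obtain successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\ldots,\mathcal A_J$, where $\mathcal A_J$ consists of single points. The cells of $\mathcal A_j$ have diameter at most $Cw2^{-j/2}$, and each cell of $\mathcal A_{j-1}$ contains at most $2^{2^j}$ of them. Fix a representative in each cell, and let $t_j$ be the representative of the cell of $\mathcal A_j$ containing $t$.

Take $\eta\ge\beta2^J$ and put $\lambda_j=\eta^{-1}2^{(3j+J)/4}$ for $1\le j\le J$. Summing geometric series gives

$$\sum_{i\le j}\lambda_i\le3\lambda_j,\quad \beta\sum_j\lambda_j\le3,\quad \sum_j\frac{2^j}{\lambda_j}\le C\eta,\quad \sum_j\frac{\lambda_j^2}{2^{j}}\le \frac{C2^J}{\eta^{2}}. \tag{15}$$

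For $x\in\mathbb R^T$ define $\Phi_J(x;\{t\})=x_t$ and, for $A\in\mathcal A_{j-1}$,

$$\Phi_{j-1}(x;A)=\lambda_j^{-1}\log\sum_{B\in\mathcal A_j,\,B\subseteq A}\exp[\lambda_j\Phi_j(x;B)].$$

Put $\Phi(x)=\Phi_0(x;T)$. By (15),

$$0\le\Phi(x)-\max_tx_t\le C\eta. \tag{16}$$

Regard $\Phi_j(x;\cdot)$ as a function on $T$ which is constant on the cells of $\mathcal A_j$. Then

$$\pi_x(t)=\prod_{j=1}^J\exp\{\lambda_j[\Phi_j(x;t)-\Phi_{j-1}(x;t)]\}$$

is a probability distribution on $T$. Its $j$th factor is the conditional probability of the cell of $t$ in $\mathcal A_j$, given its cell in $\mathcal A_{j-1}$. Each $\Phi_j$ has Lipschitz constant 1 for the maximum norm $\|\cdot\|$, so (15) gives

$$\pi_{x+y}(t)\le e^{12}\pi_x(t)\qquad\text{if }\|y\|\le2\beta. \tag{17}$$

Let primes denote derivatives at $x$ in the direction $y$. Let $\langle\cdot\rangle$ denote expectation under $\pi_x$, and $\langle\cdot\rangle_j$ conditional expectation given $\mathcal A_j$. With $\Delta_j=\Phi_j'-\Phi_{j-1}'$, differentiation of the recursion gives

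$$\begin{aligned}
\Phi_{j-1}'&=\langle\Phi_j'\rangle_{j-1},\\
\Phi_{j-1}''&=\langle\Phi_j''+\lambda_j\Delta_j^2\rangle_{j-1},\\
\Phi_{j-1}'''&=\langle\Phi_j'''+3\lambda_j\Delta_j\Phi_j''+\lambda_j^2\Delta_j^3\rangle_{j-1}.
\end{aligned}$$

As $\Phi_J'=y$ and $\Phi_J''=\Phi_J'''=0$, it follows that

$$\Phi'''=\sum_j\lambda_j^2\langle\Delta_j^3\rangle+3\sum_{i<j}\lambda_i\lambda_j\langle\Delta_i\Delta_j^2\rangle.$$

The $\Delta_j$ are the differences of the martingale $\langle y\rangle_j$. Hence $|\Delta_j|\le2\|y\|$ and

$$\langle\Delta_j^2\rangle\le\big\langle(y-\langle y\rangle_{j-1})^2\big\rangle\le\sum_t\pi_x(t)(y_t-y_{t_{j-1}})^2.$$

By (15) and (17), when $\|y\|\le2\beta$ the remainder in the second order Taylor expansion of $\Phi(x+y)$ about $x$ is therefore bounded in absolute value by

$$C\|y\|\sum_t\pi_x(t)R_t(y),\qquad\text{where } R_t(y)=\sum_j\lambda_j^2(y_t-y_{t_{j-1}})^2. \tag{18}$$

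Now put $\xi_i=(\xi_{ti})_{t\in T}$ and $Z=\sum_i\xi_i$. For each $t$,

$$\sum_iER_t(\xi_i)=\sum_j\lambda_j^2d(t,t_{j-1})^2\le C2^Jw^2\eta^{-2}. \tag{19}$$

Let $\zeta_i$ be $2^{-1/2}$ times the sum of two new independent copies of $\xi_i$. Independently for each $i$, let $Y_i=\xi_i$ with probability $s$ and $Y_i=\zeta_i$ otherwise. With $Y=\sum_iY_i$ and $Y^{(i)}=Y-Y_i$,

$$\frac d{ds}E\Phi(Y)=\sum_iE[\Phi(Y^{(i)}+\xi_i)-\Phi(Y^{(i)}+\zeta_i)].$$

The vectors $\xi_i$ and $\zeta_i$ are independent of $Y^{(i)}$ and have the same first two moments, so only the Taylor remainders survive. Also $\pi_{Y^{(i)}}\le e^{12}\pi_Y$ by (17). From (18) and (19),

$$\Big|\frac d{ds}E\Phi(Y)\Big|\le C\beta\sum_tE\pi_Y(t)\sum_iER_t(\xi_i)\le C\beta2^Jw^2\eta^{-2}.$$

Let $Z^{[r]}$ be $2^{-r/2}$ times the sum of $2^r$ independent copies of $Z$. Integration over $s$ bounds $|E\Phi(Z^{[0]})-E\Phi(Z^{[1]})|$. The vector $Z^{[r]}$ has the covariance of $Z$ and is a sum of independent vectors bounded by $2^{-r/2}\beta$. The same argument, with the same $\Phi$, therefore gives

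$$|E\Phi(Z^{[r]})-E\Phi(Z^{[r+1]})|\le C2^{-r/2}\beta2^Jw^2\eta^{-2}.$$

By the central limit theorem in $\mathbb R^T$ and uniform integrability, $E\Phi(Z^{[r]})\to E\Phi((G_t)_{t\in T})$. Summing over $r$ and using (16), we find that

$$|\mu(T)-w|\le C\eta+C\beta2^Jw^2\eta^{-2}.$$

The choice $\eta=\beta2^J+(\beta2^Jw^2)^{1/3}$ proves the lemma. ∎

Next we replace $\log p$ by a quantity which reflects the covering numbers.

**Lemma 2.** *Let $T$ have at most $N$ points, where $N\ge16$, and let $\beta\ge\max_T\beta_t$ and $v\ge1$. Suppose that for every $0<\varepsilon\le1$, $T$ can be covered by at most $(\varepsilon^{-1}\log N)^v$ sets of diameter at most $\varepsilon$. Then (14) holds with $u=1+\beta v\ell_N$.*

*Proof.* The covering hypothesis always holds for $v=(\log N)/\ell_N$, so we may assume that $v$ is no larger than this. We may then increase $\beta$, at most doubling $u$, so that $\beta v\ell_N\ge1$. Thus $\beta\ge1/\log N$.

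Put $\varepsilon_j=(\log N)^{-2^{j+1}}$, and let $J$ be the least integer with $\varepsilon_J\le1/N$. Then $1\le J\le C\ell_N$. For $0\le j<J$ choose $T_j\subseteq T$, with at most $\varepsilon_j^{-2v}$ points, such that every point of $T$ is within $\varepsilon_j$ of $T_j$. The set $T_J=T$ satisfies the same bound on its size. For $1\le j\le J$, link each $t\in T_j$ to a nearest point $t^*\in T_{j-1}$.

Write $s=\varepsilon_{j-1}$. There are at most $s^{-4v}$ differences $Z_t-Z_{t^*}$ at level $j$. Each has variance at most $s^2$ and is a sum of independent centred terms bounded by $2\beta$. Its moment generating function at $\lambda>0$ is thus at most $\exp(\frac12\lambda^2s^2e^{2\beta\lambda})$. With $\lambda=(2\beta)^{-1}\log(1/s)$, Jensen's inequality gives

$$E\max_{t\in T_j}(Z_t-Z_{t^*})\le\frac{4v\log(1/s)}\lambda+\frac{\lambda s^2e^{2\beta\lambda}}2=8\beta v+\frac{s\log(1/s)}{4\beta}.$$

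The last terms have sum at most $C\log N\sum_{j\ge0}\varepsilon_j^{1/2}\le C$. Following the links from $T$ down to $T_0$, we obtain

$$0\le\mu(T)-\mu(T_0)\le8\beta vJ+C\le Cu.$$

Also $0\le w(T)-w(T_0)\le\varepsilon_0(2\log N)^{1/2}\le1$. It remains to apply Lemma 1 to $T_0$, with $\log p=4v\ell_N$. ∎

We can now complete the proof of Theorem 1. Put $N_k=2^{2^k}$, and for $k\ge3$ let

$$I_k=\{n:N_{k-1}<n\le N_k\},\qquad \bar a_k=a_{N_k}.$$

Then $\bar a_k^2\ge k$, and $a_n/\bar a_k\to1$ uniformly for $n\in I_k$. Divide $I_k$ into at most $k+1$ nonempty classes according to the value of $\lfloor\log_2v_n\rfloor$. The estimates that follow are uniform over these classes.

Let $T$ be the class on which $2^j\le v_n<2^{j+1}$. The definition of $v_n$, applied at the largest member of $T$, shows that Lemma 2 holds with $N=N_k$, $v=2^{j+1}$ and $\beta=\max_T\beta_n$. By (5) we have $\beta v=o(1/\bar a_k)$, and so $u=o(\bar a_k)$. Hence

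$$\mu(T)=w(T)+o(\bar a_k+w(T)). \tag{20}$$

For large $k$ we have $\beta\le1/\bar a_k$. Take $y=\delta(\bar a_k+\mu(T))$ in (13), where $0<\delta\le1$. The denominator there is at most $9(\bar a_k+\mu(T))/\bar a_k$, so the probability is at most $2e^{-\delta^2k/9}$. This remains summable after multiplication by $k+1$. Let $w_k^*$ be the largest of the values $w(T)$ over the classes in $I_k$. The Borel-Cantelli lemma and (20) give

$$\max_{n\in I_k}Z_n=w_k^*+o(\bar a_k+w_k^*)\quad\text{a.s.},$$

and therefore $\limsup Z_n/a_n=\limsup w_k^*/\bar a_k$ a.s., whether or not this is finite.

Finally, (11) yields

$$\max_{j\le k}w_j^*\le w_{N_k}\le\max_{j\le k}w_j^*+O((\log k)^{1/2}).$$

Since $\bar a_k$ is increasing and $\bar a_k^2\ge k$, it follows that $\limsup w_k^*/\bar a_k=\limsup w_{N_k}/\bar a_k$. This equals $\Lambda$, because $w_n$ is nondecreasing. The sequence $\{-Z_n\}$ has the same covariances and bounds, so (6) holds for both signs. ∎

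*Proof of the Corollary.* Fix an integer $r\ge2$. By (7), the variables indexed by the powers of $r$ have correlations at most $r^{-1/2}$. Apply (12) and let $r\to\infty$. This shows that every kernel array satisfies

$$\liminf_{n\to\infty}w_n/a_n\ge1. \tag{21}$$

Thus $\Lambda=1$ if and only if $w_n\sim a_n$, and Theorem 1 gives the result. ∎

*Proof of Theorem 2.* From (7),

$$d(m,n)^2\le2(1-\rho_{mn})+|\log m-\log n|. \tag{22}$$

Represent each index $j\le n$ by the point $(\log j,\tau_j)$. These points occupy $Q_n$ unit lattice squares. By (9) and (22), the indices in a subsquare of side $1/q$ form a set of diameter at most $[2\omega(1/q)+1/q]^{1/2}$.

In case (i) we can therefore cover $\{1,\ldots,n\}$ by $CQ_n\varepsilon^{-C}$ sets of diameter at most $\varepsilon$. Since $Q_n\le(\log n)^C$, the sequence $v_n$ is bounded and (5) holds. In case (ii), (5) follows from (4). So (6) holds in both cases, and in both $\omega$ satisfies the estimate in (ii).

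Let $T$ be the set of indices $j\le n$ in one unit square. Put $q_j=2^{2^j}$, and let $J=O(\ell_n)$ be the least integer with $q_J\ge n$. For $0\le j<J$ let $T_j$ contain one index from each occupied subsquare of side $1/q_j$, and let $T_J=T$. Each $T_j$ has at most $q_j^2$ points. Linking each to a nearest point of $T_{j-1}$, as in Dudley's entropy bound, gives

$$w(T)\le C+C\sum_{j=1}^J2^{j/2}[\omega(1/q_{j-1})+1/q_{j-1}]^{1/2}.$$

The $j$th term is $o(j^{-1/2})$, so $w(T)=o(a_n)$ uniformly over the squares. By (11), $w_n\le(2\log Q_n)^{1/2}+o(a_n)$. Together with (21) this gives $1\le\Lambda\le\kappa$.

Now assume (10), and fix $0<\delta<1$ and a large integer $r$. At least $Q_n/r^2$ of the occupied squares have coordinates in the same residue classes modulo $r$. Choose one index from each, and discard those less than $r$. Any two of the remaining points differ by at least $r-1$ in some coordinate. By (7) and (10), the corresponding correlations are at most $\delta$ if $r$ is large enough. Hence (12) gives $\Lambda\ge(1-\delta)^{1/2}\kappa$, and we let $\delta\to0$. ∎

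We record one inequality for use in checking (9):

$$1-\rho_{mn}\le2\sigma_n^{-2}E[K_m(X_1)-K_n(X_1)]^2. \tag{23}$$

It follows from $\big\|g/\|g\|-h/\|h\|\big\|\le2\|g-h\|/\|g\|$ in $L^2$.

## 3. Sharpness of the Conditions

In this section the $X_i$ are uniform on $(0,1)$, and $e_i(y)=2^{1/2}\cos2\pi iy$.

**Theorem 3.** (a) *There are trigonometric polynomials $K_n$ which satisfy (2) and (3), and for which the upper limit in (1) is infinite a.s.*

(b) *There are trigonometric polynomials $K_n$ which satisfy (2), (3) and (9), with $\tau_n=\log n$ and $\omega(t)=O(1/[\log(1/t)\log\log(1/t)])$, and for which the upper limit in (1) exceeds 1 a.s.*

(c) *Let $0\le s\le1$ and $\theta_n=(\ell_n^{-1}\log n)^s$. There is a kernel array with*

$$\Lambda=1,\qquad v_n=O(\theta_n),\qquad \theta_n^2\Big[\int|dK_n|\Big]^2\ell_n\Big/(n\sigma_n^2)=O(1),$$

*for which $\limsup Z_n/a_n>1$ a.s. If $s>0$, it also satisfies (3).*

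Part (b) shows that $o$ cannot be replaced by $O$ in Theorem 2(ii). Part (c) shows that convergence to zero cannot be replaced by boundedness in (5). With $s=1$ it shows the same for (4), even if (3) is assumed and $b_n$ is replaced by $\int|dK_n|/\sigma_n$. The first two parts use Sidon's argument for lacunary series. The third rests on the Poisson behaviour of small counts, as in Kiefer [10].

*Proof.* Put $c_i=1/i$ for (a), and $c_i=3/[i(\log i)^{1/2}]$ for (b). Choose $i_0\ge2$ with $\sum_{i\ge i_0}c_i^2\le1$, and let

$$K_n=e_1+\sum_{i_0\le i\le\log n}c_i\cos(8^i\log n)\,e_i.$$

Then $1\le\sigma_n^2\le2$, $\rho_{mn}\ge0$ and $\int|dK_n|=O(\log n)$. So (2) holds, and Theorem 1 applies.

Let $m<n$, and suppose that $t=\log(n/m)$ is small. Since $t\ge1/(2m)$, the terms with $i_0\le i\le\frac14\log(1/t)$ occur in both $K_m$ and $K_n$. For these terms $(8^it)^2\le t^{1/2}$. Hence

$$E[K_m(X_1)-K_n(X_1)]^2\le t^{1/2}+4\sum_{i>\frac14\log(1/t)}c_i^2.$$

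This proves (3), and by (23) it gives the modulus stated in (b).

Let $\gamma_i$ be independent standard normal variables, and put

$$\Gamma_j=\sigma_j^{-1}\Big[\gamma_1+\sum_{i_0\le i\le\log j}c_i\cos(8^i\log j)\,\gamma_i\Big].$$

These variables have covariances $\rho_{mn}\ge0$. By (7) and the Sudakov-Fernique inequality, $w_n\ge E\max_{j\le n}\Gamma_j$.

For either sign, any interval of length $(8\pi/3)8^{-i}$ contains one of length $(2\pi/3)8^{-i}$ on which $\pm\cos(8^iz)\ge\frac12$. Starting from $[\log n-1,\log n]$ and taking nested intervals, we find one on which

$$\gamma_i\cos(8^iz)\ge|\gamma_i|/2\qquad\text{for all } i_0\le i\le\tfrac14\log n.$$

Its length is at least $n^{-3/5}$, so for large $n$ it contains a point $\log j$ with $n/e\le j\le n$. We may choose $j$ as a function of these $\gamma_i$ alone, and the other terms of $\Gamma_j$ then have conditional mean zero. Therefore

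$$w_n\ge\frac1{2\sqrt\pi}\sum_{i_0\le i\le\frac14\log n}c_i.$$

In case (a) the sum is asymptotic to $\ell_n$, so $\Lambda=\infty$. In case (b) it is asymptotic to $6\ell_n^{1/2}$, so $\Lambda\ge3(2\pi)^{-1/2}>1$.

For (c), fix $0<\varepsilon<1/8$. For each large $k$ put

$$N=N_k,\qquad\theta=\theta_N,\qquad p=\lceil e^{\theta\ell_N/2}\rceil\le N^{1/2}+1,\qquad q=\varepsilon N^{-1}\log p.$$

Choose disjoint intervals $B_1,\ldots,B_p\subset(0,1)$ of length $q$, and let

$$K_{N+j}=e_1+(\theta q)^{-1/2}(1_{B_j}-q),\qquad1\le j\le p.$$

Call these indices exceptional, and put $K_n=e_1$ for all other $n$.

At exceptional indices $\sigma_n^2=1+\theta^{-1}+O(q^{1/2})$ and $\int|dK_n|=O((\theta q)^{-1/2})$. Since $\log p\sim\theta\ell_N/2$, the stated bound on the variation follows. If $s>0$ then $K_n\to e_1$ in $L^2$, which gives (3).

By (22), the unexceptional indices up to $n$ can be covered by $C\delta^{-2}\log n$ sets of diameter at most $\delta$. The exceptional ones number at most $C\ell_ne^{\theta_n\ell_n/2}$. Hence $v_n=O(\theta_n)$.

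Again by (22), $d(N,N+j)^2\le\theta^{-1}+O(N^{-1/3})$, and so

$$w(\{N+1,\ldots,N+p\})\le(1+o(1))(2\theta^{-1}\log p)^{1/2}\sim\ell_N^{1/2}.$$

For the unexceptional indices up to $n$, the expected Gaussian maximum is at most $(1+o(1))a_n$, by Theorem 2 for the fixed kernel $e_1$. There are $O(\ell_n)$ exceptional blocks up to $n$, so (11) and (21) give $\Lambda=1$.

Let $\nu_j$ be the number of $X_1,\ldots,X_N$ in $B_j$, and let $r=\lceil\log p/(2\log(1/\varepsilon))\rceil$. For large $k$ we have $r\le\log p$, and

$$P(\nu_j\ge r)\ge(Nq/r)^r(1-q)^N\ge\varepsilon^rp^{-2\varepsilon}\ge\varepsilon p^{-3/4}.$$

Mallows' inequality for multinomial counts [13] states that $P(\max_j\nu_j<r)\le\prod_jP(\nu_j<r)$. The product is at most $\exp(-\varepsilon p^{1/4})$, which is summable in $k$. So a.s., for every large $k$, some $\nu_j$ is at least $r$.

For $n=N+j$, the second term of $K_n$ then contributes to $\sigma_nZ_n$ at least

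$$\frac{r-nq}{(n\theta q)^{1/2}}\sim\frac{H}{2}\,a_n,\qquad\text{where } H=\varepsilon^{-1/2}\Big[\frac1{2\log(1/\varepsilon)}-\varepsilon\Big].$$

The term $e_1$ contributes at least $-(1+o(1))a_n$, by the classical law. Choose $\varepsilon$ so small that $H\ge6$. Since $\sigma_n^2\le2+o(1)$, we obtain $\limsup Z_n/a_n\ge2^{1/2}$ a.s. ∎

The step which fails in [9] is inequality (6) of that paper. There a probability conditioned on a crossing somewhere in a block is bounded below by conditioning on a single row sum. Such a bound requires something like a Markov property, which the row sums need not possess.

## 4. Kernel Estimators

From now on the $X_i$ are real, with distribution function $F$. Let $m=m(n)>0$ be any sequence such that

$$m\to\infty\qquad\text{and}\qquad m\log\log n/n\to0, \tag{24}$$

and let $\kappa$ be given by (8) with $\tau_n=\log m(n)$.

Since $Q_n=O((\log n)^2)$, we have $1\le\kappa\le2^{1/2}$. If $m(n)$ is monotone then $Q_n=O(\log n)$, so $\kappa=1$. The same is true under Hall's assumption that $m(j)/m(n)\to1$ whenever $j/n\to1$, since $\tau_n$ then has uniformly bounded oscillation on the intervals $[e^i,e^{i+1}]$. On the other hand $\kappa=2^{1/2}$ if, as $n$ ranges over $[2^k,2^{k+1})$, $m(n)$ ranges over all the powers of 2 between $2^{k/4}$ and $2^{k/2}$.

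Altering finitely many rows changes neither $\kappa$ nor the upper limit. It is therefore enough to check the hypotheses of Theorem 2 for large indices.

Let $K$ have bounded variation on the line, with $K(z)=O(1/|z|)$ as $|z|\to\infty$ and $\int K^2>0$. With bandwidth $h=1/m$, put

$$\hat f_n(x)=(nh)^{-1}\sum_{i=1}^nK((x-X_i)/h).$$

**Theorem 4.** *Suppose that $F$ is Lipschitz in a neighbourhood of $x$, that $F'(x)=f(x)>0$, and that (24) holds. Then*

$$\limsup_{n\to\infty}\ \pm[\hat f_n(x)-E\hat f_n(x)]\Big(\frac{nh}{2\log\log n}\Big)^{1/2}=\kappa\Big[f(x)\int K^2(z)\,dz\Big]^{1/2}\quad\text{a.s.}$$

For regular bandwidths this range of $h$ is known from [1, 6, 8]. Theorem 4 removes the regularity and gives the resulting constant.

*Proof.* Write $Y_h=K((x-X_1)/h)$, and note that $|K(z)|\le C/(1+|z|)$. On some interval $U=(x-\varepsilon,x+\varepsilon)$ the distribution has a bounded density $f$. If $X_1\notin U$ then $|Y_h|\le Ch$. Hence $E|Y_h|=O(h\log(1/h))$ and

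$$h^{-1}EY_h^2=\int_{|z|<\varepsilon/h}K^2(z)f(x-hz)\,dz+O(h).$$

The integral of $f(x-hz)$ over any bounded interval converges to $f(x)$ times its length. Approximating $K^2$ in $L^1$ by step functions, we deduce that $\operatorname{var}Y_h\sim hf(x)\int K^2$. Thus $b_n^2=O(m)$, and (24) gives $b_n^2\ell_n/n\to0$.

Let $V(z)$ be the variation of $K$ between $0$ and $z$, and put $\Theta(h)=EV((x-X_1)/h)$. The function $\Theta$ is bounded and nonincreasing. For $h'\le h$ and $s=h/h'$,

$$[K(z)-K(sz)]^2\le C|z|^{-1}[V(sz)-V(z)].$$

By Fubini's theorem, the integral of the right side over the line is at most $C\log s$. If $X_1\notin U$ and $z=(x-X_1)/h$, then $|z|^{-1}\le h/\varepsilon$. Treating $U$ and its complement separately, we obtain

$$E(Y_h-Y_{h'})^2\le Ch\,[\log(h/h')+\Theta(h')-\Theta(h)].$$

By (23), condition (9) holds with $\omega(t)=Ct$ and $\tau_n=\log(1/h)+\Theta(h)$. The bounded term $\Theta$ changes $Q_n$ by at most a constant factor, so it does not affect $\kappa$.

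Finally,

$$(hh')^{-1/2}E|Y_hY_{h'}|\le Cs^{1/2}\int\frac{dz}{(1+|z|)(1+s|z|)}+C(hh')^{1/2},$$

which tends to zero as $h\to0$ and $s\to\infty$. This proves (10), and Theorem 2(i) applies. ∎

## 5. Trigonometric Series Estimators

Now let $m(n)$ be integer valued. The Dirichlet and Fejér kernels are

$$D_m(z)=\frac1{2\pi}\sum_{|j|\le m}e^{ijz},\qquad D_m^*(z)=\frac1{2\pi}\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ijz}.$$

For a distribution on $(-\pi,\pi)$, let $\hat f_{n1}(x)$ and $\hat f_{n2}(x)$ be the sample means of $D_m(x-X_i)$ and $D_m^*(x-X_i)$. For a distribution on $(0,\pi)$, the cosine series estimator $\hat f_{n3}(x)$ is the sample mean of $D_m(x-X_i)+D_m(x+X_i)$. In each case $x$ belongs to the open interval, and we assume that

$$F\text{ has a density } f\text{ near } x,\text{ which is continuous and positive at } x. \tag{25}$$

**Theorem 5.** *Under (24) and (25),*

$$\limsup_{n\to\infty}\ \pm[\hat f_{nj}(x)-E\hat f_{nj}(x)]\Big(\frac n{2m\log\log n}\Big)^{1/2}=\kappa\,[A_jf(x)]^{1/2}\quad\text{a.s.},$$

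*where $A_1=A_3=1/\pi$ and $A_2=1/(3\pi)$.*

In addition to regularity of $m(n)$, Hall required $m(\log n)^6/(n\ell_n)\to0$ for $j=1,3$, and $m(\log n)^4/(n\ell_n)\to0$ for $j=2$.

*Proof.* We use a lemma which will also serve in the next section.

**Lemma 3.** *Assume (24) and (25). Let $L_m$ be functions on an interval carrying the distribution, with $x$ in its interior, such that*

(a) *$\int L_m^2\,dy\sim Am$ for some $A>0$, and $\sup|L_m|=O(m)$;*

(b) *$\int(L_m-L_r)^2dy\le C(m-r)$ and $|\int L_mL_r\,dy|\le Cr$ for $1\le r\le m$;*

(c) *$\int_{|y-x|>\varepsilon}L_m^2(y)\,[dy+dF(y)]=O(m^{1/2})$ for each $\varepsilon>0$.*

*Then $\hat f_n(x)=n^{-1}\sum_{i\le n}L_m(X_i)$ satisfies the conclusion of Theorem 5, with $A$ in place of $A_j$.*

To prove the lemma, split each integral at $|y-x|=\varepsilon$ and apply the Cauchy-Schwarz inequality to both parts. Using (a), (c) and (25), and then letting $\varepsilon\to0$, we find that as $m,r\to\infty$,

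$$E|L_m(X_1)|=o(m^{1/2}),\qquad EL_m(X_1)L_r(X_1)=f(x)\int L_mL_r\,dy+o((mr)^{1/2}).$$

Hence $\operatorname{var}L_m(X_1)\sim Amf(x)$ and $b_n^2=O(m)$. For $r\le m$, (b) shows that the correlation of $L_m(X_1)$ and $L_r(X_1)$ is $O((r/m)^{1/2})+o(1)$. This is (10), with $\tau_n=\log m(n)$.

For $r<m$, conditions (b) and (c) give

$$E[L_m(X_1)-L_r(X_1)]^2\le C(m-r+m^{1/2}).$$

Since $\log(m/r)\ge(m-r)/m\ge1/m$, inequality (23) yields (9) with $\omega(t)=Ct^{1/2}$. The lemma now follows from Theorem 2(i).

For the three trigonometric kernels, Parseval's identity gives (a) with the stated constants. It also gives (b); in the Fejér case we use the fact that corresponding coefficients of $D_m^*$ and $D_r^*$ differ by at most $(m-r)/(m+1)$. Finally $|D_m(z)|$ and $D_m^*(z)$ are at most $C/|\sin(z/2)|$. As $x$ is an interior point, all three kernels are bounded uniformly in $m$ on $|y-x|>\varepsilon$, which gives (c). ∎

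## 6. Legendre and Other Orthogonal Series Estimators

Let the distribution be carried by $(-1,1)$, and let $-1<x<1$. Write $P_j$ for the Legendre polynomials and $p_j=(j+\frac12)^{1/2}P_j$, and put

$$L_m(y)=\sum_{j=0}^mp_j(x)p_j(y),\qquad\hat f_n(x)=n^{-1}\sum_{i=1}^nL_m(X_i).$$

**Theorem 6.** *If (24) and (25) hold and $E(1-X_1^2)^{-1/4}<\infty$, then*

$$\limsup_{n\to\infty}\ \pm[\hat f_n(x)-E\hat f_n(x)]\Big(\frac n{2m\log\log n}\Big)^{1/2}=\kappa\,[f(x)/\pi]^{1/2}(1-x^2)^{-1/4}\quad\text{a.s.}$$

The corresponding condition in [9] is $m^3(\log n)^4/(n\ell_n)\to0$, which keeps $m$ below $n^{1/3}$. We also dispense with the assumption made there that $f$ has bounded variation near $x$.

*Proof.* We check the conditions of Lemma 3. From Szegö [17, Chapters VII and VIII] we have, for $j\ge1$,

$$|P_j(y)|\le\min\{1,\ Cj^{-1/2}(1-y^2)^{-1/4}\}, \tag{26}$$

and, for fixed $0<\theta<\pi$,

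$$p_j(\cos\theta)=\Big(\frac2{\pi\sin\theta}\Big)^{1/2}\cos[(j+\tfrac12)\theta-\pi/4]+O(j^{-1}).$$

Hence $\int L_m^2\,dy=\sum_{j\le m}p_j^2(x)\sim Am$, with $A=\pi^{-1}(1-x^2)^{-1/2}$.

By (26), the $p_j$ are uniformly bounded near $x$. Orthonormality then gives (b), and $L_m=O(m)$ uniformly near $x$. For $|y-x|>\varepsilon$, the Christoffel-Darboux formula

$$L_m(y)=\frac{m+1}{2(y-x)}\,[P_m(x)P_{m+1}(y)-P_{m+1}(x)P_m(y)]$$

and (26) give $|L_m(y)|\le C\min\{m^{1/2},(1-y^2)^{-1/4}\}$. This completes the proof of (a). It also shows that $L_m^2(y)\le Cm^{1/2}(1-y^2)^{-1/4}$ for such $y$, which gives (c). ∎

The method does not depend on explicit formulae for the kernels. Let $\{\varphi_j\}$ be any orthonormal system for a measure with respect to which $X_1$ has a bounded density. Put $L_m=\sum_{j\le m}\varphi_j(x)\varphi_j$ and $s_m^2=\sum_{j\le m}\varphi_j^2(x)>0$, and suppose that $\operatorname{var}L_m(X_1)\ge cs_m^2$ for some $c>0$. By orthogonality and (23), condition (9) holds with $\tau_n=\log s_{m(n)}^2$ and $\omega(t)=Ct$. If $m(n)$ is nondecreasing and $\tau_n=O(\log n)$, then $\kappa=1$ in (8). Theorem 2(i) therefore gives (1) for $K_n=L_{m(n)}$ whenever

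$$\sup_yL_{m(n)}^2(y)\,\log\log n\big/\big(ns_{m(n)}^2\big)\to0.$$
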